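# Optimality of the Geometric Mechanism for Inference on Merged Frequency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a published frequency table often merge its cells in ways the curator cannot foresee. We show that, for privacy budgets $\epsilon\le1$, this practice makes cell-wise geometric noise optimal among all differentially private (DP) releases, in two senses.

First, let a table with $K$ cells and $n$ observations be merged into a fixed number of groups of comparable sizes and probabilities, where $K\to\infty$, $n\epsilon/K\to\infty$ and $\log(1/\epsilon)=o(K)$. Take any prior on the merged probabilities, any bounded loss, and the worst case over the composition of the groups. Then no $\epsilon$-DP mechanism improves on the geometric mechanism by a fixed amount, except for a vanishing fraction of mergings. This gives the exact asymptotic power envelope for goodness-of-fit tests.

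Second, let users pool tables with sample sizes $n_j$ and budgets $(\epsilon_j,\delta_j)$, where $\sum_jn_j\delta_j\le1$, and merge the cells into at most $r$ groups. In the worst case over mergings and nulls, the smallest detectable total variation distance has order $\min(1,r^{1/4}N^{-1/2})$, where $N=\sum_j\min(n_j,n_j^2\epsilon_j^2/K)$. This holds for all sample sizes. The lower bound allows the curators to interact, and independent geometric releases attain it. For one table at fixed small separation and fixed budget, arbitrary merging requires a sample of order $K^{3/4}$, against $K^{1/2}$ when the hypothesis is known before the release.

**Keywords** *goodness-of-fit; minimax lower bound; table merging; universal optimality*

## 1 Introduction

A statistical agency publishes a table once, and its users ask their questions afterwards. One user collapses occupations into sectors, another combines districts into regions, and a third pools several years. When the release must satisfy differential privacy (Dwork et al., 2006), the agency has to choose a mechanism without knowing which of these operations will follow.

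Li et al. (2022) recommend applying the geometric mechanism to each cell, followed by a remapping, and they derive valid goodness-of-fit tests after cells or tables are merged. Gaboardi et al. (2016) and Kifer and Rogers (2017) give earlier tests for noisy tables. The recommendation rests on Ghosh et al. (2012), who prove that the geometric mechanism is optimal for a single count under every prior and every monotone loss. That result does not say whether the released table is a good basis for inference.

Existing work suggests that it is not. Brenner and Nissim (2010) prove that histograms admit no universally optimal mechanism, and propose seeking one that is approximately optimal for approximately all users. Padakandla et al. (2018) obtain asymptotic optimality for $L_1$ distortion under multinomial priors. For testing a known null at fixed accuracy and budget, the optimal private sample size has order $K^{1/2}$ (Acharya et al., 2018). In contrast, a Chi-square statistic on noisy counts has excessive variance until $n$ reaches $K^{3/4}$ (Cai et al., 2017). Amin et al. (2020) reduce $K^{3/4}$ to $K^{2/3}$ by hashing cells together before adding noise, and show that this exponent is optimal for pure pan-private uniformity testing. Rates for several data holders are given by Acharya et al. (2019), Cai et al. (2024) and Vuursteen (2024). All these testing results fix the categories under test in advance.

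We show that the conclusion reverses when users choose the categories. With a fixed number of large groups, and under the growth conditions of Theorem 1, the geometric mechanism is asymptotically optimal for all priors and bounded losses, and for almost all mergings. This is a guarantee of the kind Brenner and Nissim proposed. With any number of groups and tables, it attains the minimax testing rate, even against $(\epsilon,\delta)$-DP mechanisms with small $\delta$. In particular, the cost $K^{3/4}$, so far regarded as a defect of noisy counts, is paid by every release that supports merging. To our knowledge, these are the first lower bounds for tests after merging that apply to arbitrary private releases.

Section 2 gives the definitions. Section 3 states the universal optimality result, and Section 4 treats goodness-of-fit tests. Section 5 concludes. All proofs are in the Supplementary Material that follows it.

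## 2 Review of DP Fundamentals

A table is $X\sim\text{Multinomial}(n,q)$, where $q$ is a probability vector on $[K]=\{1,\dots,K\}$ and $n$ is public. Two tables are neighbors if one is obtained from the other by moving one record to a different cell. Throughout, $0<\epsilon\le1$.

**Definition 2.1** (Differential Privacy). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $P(\mathcal M(x)\in E)\le e^\epsilon P(\mathcal M(x')\in E)+\delta$ for all events $E$ and all neighbors $x,x'$. It is $\epsilon$-DP if $\delta=0$. The output need not be a table.

**Definition 2.2** (Merging). A merging $\Pi$ is an ordered partition of $[K]$ into $r$ nonempty groups. We write $k_g$ for the size of group $g$, $w_g=k_g/K$, and $\Pi x\in\mathbb R^r$ for the group totals of a vector $x$.

**Geometric Mechanism (Geo).** Geo releases $X^*$, obtained by adding to each cell independent integer noise with mass proportional to $e^{-\epsilon|z|/2}$ at $z$. It is $\epsilon$-DP, since neighbors differ in two cells. The noise has variance
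$$v=v(\epsilon)=\frac1{2\sinh^2(\epsilon/4)}\in[7\epsilon^{-2},8\epsilon^{-2}]$$
and fourth moment $v+6v^2\le7v^2$.

**Remark 1.** Negative counts can be avoided at no cost. If $X_i^*$ is truncated to $[0,n]$, the overshoot at either boundary has a geometric law that does not depend on $X_i$, so a user can redraw it. Our results for Geo therefore apply to the truncated table in Step 1 of Algorithm 1 of Li et al. (2022), with budget $\epsilon/2$ per cell. Their remapping can be left to the user.

## 3 Optimal Mechanism

A user who merges by $\Pi$ is interested in the merged probabilities $p=\Pi q$, the merged counts $\mu=\Pi X$, or both. The user has a finitely supported prior $\rho$ on $p$, a finite set of actions, and a loss $L(p,\mu,a)\in[0,1]$. The division of probability within each group is a nuisance parameter. The risk available from $\mathcal M$ is
$$R(\mathcal M,\Pi)=\inf_{\hat a}\sum_p\rho(p)\sup_{q:\,\Pi q=p}E_qL\{p,\Pi X,\hat a(\mathcal M(X))\},$$
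where $\hat a$ ranges over randomized decision rules.

Let $R_{\rm Geo}$ be the Bayes risk of a user who only adds up the cells of the geometric release, and thus observes $\Pi X^*$. It depends on $\Pi$ only through the group sizes, and $R(\mathrm{Geo},\Pi)\le R_{\rm Geo}$ for every $\Pi$.

**Theorem 1.** *Fix $r\ge2$ and $\kappa>0$. Let $K\to\infty$, with $n$, $\epsilon\le1$ and the group sizes depending on $K$ so that*
$$n\epsilon/K\to\infty,\qquad\log(1/\epsilon)=o(K),\qquad\min_gk_g\ge\kappa K.$$
*Let $\Pi$ be uniform among the mergings with these group sizes. Then*
$$\sup_{\mathcal M,\rho,L}E_\Pi\{R_{\rm Geo}-R(\mathcal M,\Pi)\}_+\longrightarrow0,$$
*where $\mathcal M$ ranges over all $\epsilon$-DP mechanisms, $\rho$ over priors on $\{p:\min_gp_g\ge\kappa\}$, and $L$ over losses as above.*

**Remark 2.** The competing mechanism has the same budget as Geo and may be designed for the user's prior, loss and group sizes. The loss need not be monotone. Some exceptional mergings are unavoidable, because a curator who guesses $\Pi$ can merge before adding noise.

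**Remark 3.** A Fisher information calculation suggests an unavoidable variance of $4/\epsilon^2$ per cell, about half of $v$. The proof shows that the full variance $v$ is unavoidable. It bounds the average posterior variance of the cells, and then shows that a random merging makes the posterior of the group totals normal.

## 4 Goodness-of-Fit Test

Consider $H_0:\Pi q=p$ for a specified $p$. In the next display and corollary, merged vectors are restricted to their first $d=r-1$ coordinates. Put $\Sigma(p)=\operatorname{diag}(p)-pp^T$ and
$$\tilde Y=\Pi X^*-w\Big(\sum_{i=1}^KX_i^*-n\Big),\quad V=n\Sigma(p)+Kv\Sigma(w),\quad T^*=(\tilde Y-np)^TV^{-1}(\tilde Y-np).$$
This is a projected statistic of the type used by Kifer and Rogers (2017).

**Corollary 1.** *Assume the conditions of Theorem 1. Fix $p$ with positive entries, a level $\gamma\in(0,1)$ and $\Delta>0$. Consider the alternatives $q$ with $n^2(\Pi q-p)^TV^{-1}(\Pi q-p)=\Delta^2$, and let $\beta^*=P\{\chi^2_d(\Delta^2)>\chi^2_{d,1-\gamma}\}$.*

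(a) *The test that rejects when $T^*>\chi^2_{d,1-\gamma}$ has limiting size $\gamma$ and limiting power $\beta^*$ at these alternatives.*

(b) *For any $\eta>0$ and any sequence of $\epsilon$-DP mechanisms, the fraction of mergings that admit a level-$\gamma$ test with power at least $\beta^*+\eta$ at all these alternatives tends to zero.*

### 4.1 Merging Cells Across Multiple Frequency Tables

We now drop all asymptotic conditions and allow any $2\le r\le K$. Curators $j=1,\dots,J$ hold independent tables $X^{(j)}\sim\text{Multinomial}(n_j,q)$ and have budgets $(\epsilon_j,\delta_j)$.

A *joint release* is a random variable $Z$ with two properties. It is $(\epsilon_j,\delta_j)$-DP in $X^{(j)}$ for every fixed value of the other tables. Its density given the tables, with respect to some fixed measure, has the form $\prod_jf_j(z,X^{(j)})$. This form holds for separate releases, and for the transcript of any finite public exchange of messages, with or without shared randomness. It is no restriction when $J=1$.

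A test *succeeds for $(\Pi,p)$ at separation $\alpha$* if it rejects with probability at most $1/3$ whenever $\Pi q=p$, and at least $2/3$ whenever $\mathrm{TV}(\Pi q,p)>\alpha$. Let $\alpha_r(Z)$ be the infimum of those $\alpha$ at which, for every $\Pi$ with at most $r$ groups and every $p$, some test based on $Z$ succeeds. Define
$$N_j=\min(n_j,\ n_j^2\epsilon_j^2/K),\qquad N=\sum_jN_j.$$

**Theorem 2.** *There are universal constants $c,C>0$ such that the following hold for all $2\le r\le K$, all $J$, all $n_j\ge1$ and all $\epsilon_j\in(0,1]$.*

(a) *If each curator uses Geo, then $\alpha_r(Z)\le C\min(1,r^{1/4}N^{-1/2})$.*

(b) *If $\sum_jn_j\delta_j\le1$, then every joint release has $\alpha_r(Z)\ge c\min(1,r^{1/4}N^{-1/2})$.*

Part (a) is attained by Algorithm 1, whose correction adapts that of Acharya et al. (2015).

> **Algorithm 1: De-biased Test for Merged Tables.**
>
> **Input:** Merged geometric releases $Y_j=\Pi X^{(j)*}\in\mathbb Z^r$ and a null $p$.
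>
> 1. Set $a_j=N_j/(n_jN)$, $v_j=v(\epsilon_j)$, $b_g=(p_g+w_g+1/r)/3$ and $\|y\|^2=\sum_gy_g^2/b_g$.
> 2. With $e_g$ the $g$th unit vector, compute
> $$T_M^*=\Big\|\sum_ja_jY_j-p\Big\|^2-\sum_ja_j^2\sum_g\Big\{Y_{jg}\|e_g-p\|^2+\frac{v_jk_g}{b_g}\Big\}.$$
> 3. Reject if $T_M^*>C_1\sqrt r/N$, where $C_1$ is a universal constant.

**Remark 4.** For one table with $\delta\le1/n$, and $\alpha$ below a universal constant, the necessary and sufficient sample size has order
$$\frac{\sqrt r}{\alpha^2}+\frac{K^{1/2}r^{1/4}}{\alpha\epsilon}.$$
Li et al. (2022) ask for $(\epsilon,\delta)$-DP mechanisms with good inferential properties. For this task and this range of $\delta$, none improves on Geo by more than a constant factor.

**Remark 5.** Taking $n_j=1$, $\epsilon_j=\epsilon$ and $\delta_j=0$ gives local privacy. The number of respondents needed then has order $K\sqrt r/(\alpha\epsilon)^2$, even with full interaction. Without merging, shared randomness achieves $K/(\alpha\epsilon)^2$ (Acharya et al., 2019).

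### 4.2 Merging Neighboring Cells Within a Frequency Table

The exponent $3/4$ already arises for simple mergings. Let $K$ be even. For $S\subset[K/2]$, let $\Pi_S$ merge cells $2i-1$ and $2i$ for each $i\in S$, leaving the other cells alone. Let $q^0$ be uniform on $[K]$.

**Theorem 3.** *Let $\alpha\le1/5$ and let $Z$ be an $\epsilon$-DP release of one table. If, for every $S$, some test based on $Z$ succeeds for $(\Pi_S,\Pi_Sq^0)$ at separation $\alpha$, then $n\ge cK^{3/4}/(\alpha\sqrt\epsilon)$ for a universal $c>0$. The same holds if $\Pi_S$ instead merges all the selected cells into one group.*

For fixed $\alpha$ and $\epsilon$, this matches Theorem 2(a). The second version is the intra-table operation studied by Li et al. (2022).

## 5 Conclusion

Mechanisms that outperform a noisy table in goodness-of-fit testing rely on knowing which categories will be tested. When users choose the categories, the geometric mechanism has the minimax rate for any number of groups and tables. Under the conditions of Theorem 1, it is also asymptotically optimal with no loss of constants.

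We have not determined the exact constant when $r$ grows or when several tables are pooled. The sharp dependence on $\alpha$ and $\epsilon$ for neighboring-cell mergings, and the range $\epsilon>1$, also remain open.

## Supplementary Material

Auxiliary notation is local to each part, and constants $c,C$ may change between lines. We write $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le\sqrt2H$. Mutual information is measured in nats.

### S1 Proofs of Theorem 1 and Corollary 1

#### S1.1 A variance bound for two cells

**Lemma 1.** *For each $\eta\in(0,1)$ there is $B$ such that the following holds for all $\epsilon\le1$. Let $(U,U')$ have mass function $F$ on $\{0,1,\dots\}^2$, with*
$$e^{-\epsilon}F(x,y)\le F(x+1,y-1)\le e^\epsilon F(x,y)\qquad(x\ge0,\ y\ge1).$$
*Suppose that $EU,EU'\ge B/\epsilon$ and that $F$ is within total variation $1/B$ of the product of its marginals. Then $\operatorname{Var}U+\operatorname{Var}U'\ge2(1-\eta)v$.*

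*Proof.* Otherwise, take counterexamples with $B\to\infty$ and $\epsilon\to\epsilon_0\in[0,1]$. The vectors $\epsilon(U-\lfloor EU\rfloor,U'-\lfloor EU'\rfloor)$ have bounded second moments. Along a subsequence they converge weakly to an independent pair $(U_1,U_2)$. Its coordinates lie in $\mathbb H=\epsilon_0\mathbb Z$, or in $\mathbb H=\mathbb R$ if $\epsilon_0=0$. With $v_0=\lim\epsilon^2v$, Fatou's lemma gives
$$\operatorname{Var}U_1+\operatorname{Var}U_2\le2(1-\eta)v_0.\tag{S1}$$

The boundary of the quadrant recedes to $-\infty$ after centering. Testing against compactly supported continuous functions therefore gives
$$\operatorname{law}(U_1+t,U_2-t)\le e^{|t|}\operatorname{law}(U_1,U_2)\qquad(t\in\mathbb H).$$
Taking marginals, and mollifying if $\mathbb H=\mathbb R$, shows that $U_i$ has a positive density $f_i$ on $\mathbb H$ with $\log f_i$ Lipschitz. Let $a_i,b_i>0$ be the supremal rates at which $\log f_i$ decreases to the right and to the left. By independence, $f_1(x+t)f_2(y-t)\ge e^{-|t|}f_1(x)f_2(y)$ for all $x,y,t$. Hence
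$$a_1+b_2\le1,\qquad a_2+b_1\le1.$$

Let $h(a)$ be the variance of the law proportional to $e^{-ax}$ on $\mathbb H\cap[0,\infty)$. It equals $a^{-2}$ on the line and $\epsilon_0^2\sum_{l\ge1}le^{-la\epsilon_0}$ on the lattice. Thus $h$ is convex and decreasing, and $2h(1/2)=v_0$.

We claim that $\operatorname{Var}U_i\ge h(a_i)+h(b_i)$. This is a version of the extremal property of geometric laws in Ghosh et al. (2012). Drop the index $i$, let $\bar x$ be the mean of $f$, and set $\varphi(x)=(x-\bar x)^2-h(a)-h(b)$. The claim is immediate if $\varphi>0$ on $\mathbb H$. Otherwise, let $x_-$ and $x_+$ be the smallest and largest points of $\mathbb H$ with $\varphi\le0$, and put
$$\tilde f(x)=\min\{f(x_-)e^{b(x-x_-)},\ f(x_+)e^{-a(x-x_+)}\}.$$
The rate bounds give $f\le\tilde f$ on $[x_-,x_+]$ and $f\ge\tilde f$ elsewhere. Hence $\int\varphi f\ge\int\varphi\tilde f$.

The difference of independent one-sided variables with rates $a$ and $b$ has variance $h(a)+h(b)$. On the line, $\tilde f$ is a multiple of a translate of its density. On the lattice, it is a nonnegative combination of two adjacent translates. In either case $\int\varphi\tilde f\ge0$, which proves the claim.

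Convexity now gives $\operatorname{Var}U_1+\operatorname{Var}U_2\ge4h(1/2)=2v_0$, contradicting (S1). ∎

#### S1.2 The posterior of randomly merged counts

Put $m=K-\lceil K^{2/3}\rceil$, $s=\sqrt m/\epsilon$ and $Q(\omega)=\omega^T\Sigma(w)\omega$ for $\omega\in\mathbb R^d$. Let $\phi_b$ be the density of $\mathrm N(0,b\Sigma(w))$. Our assumptions give $Q(\omega)\asymp|\omega|^2$, $mv\asymp s^2$ and $\log s=o(m)$.

Consider the following *auxiliary model*.

- The counts $X_1,\dots,X_m$ are i.i.d. geometric on $\{0,1,\dots\}$ with mean $A/\epsilon$.
- The variable $Z$ is the output of an $\epsilon$-DP mechanism applied to these counts.
- The labels $G_1,\dots,G_m$ are i.i.d. with law $w$, independent of $(X,Z)$.

Let $T_g=\sum_iX_i1\{G_i=g\}$ for $g\le d$. Given a $\sigma$-field $\mathcal F$ and $\eta\in(0,1/4)$, define
$$\sigma^2=\sum_i\operatorname{Var}(X_i\mid\mathcal F),\qquad\hat T=E(T\mid\mathcal F,G),\qquad\mathcal E=\{\sigma^2\ge(1-\eta)mv\},$$
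$$\chi(\omega)=E(e^{\mathrm i\omega\cdot T}\mid\mathcal F,G),\qquad\tilde\chi(\omega)=1_{\mathcal E}\,e^{\mathrm i\omega\cdot\hat T-\sigma^2Q(\omega)/2}.$$

**Lemma 2.** *For each $\eta\in(0,1/4)$ there is a constant $A$ with the following property. For every mechanism one can choose $\mathcal F\supset\sigma(Z)$, with $(X,\mathcal F)$ independent of $G$, so that, uniformly over mechanisms,*
$$P(\mathcal E)\to1\qquad\text{and}\qquad\int_{[-\pi,\pi]^d}E|\chi-\tilde\chi|\,d\omega=o(s^{-d}).\tag{S2}$$

*Proof.* It suffices to treat an arbitrary sequence of mechanisms.

*Step 1: revealing a few cells.* We use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Let $i_1,\dots,i_m$ be an independent uniform ordering of the cells. Let $\mathcal F_t$ be generated by this ordering, $Z$, $\sum_iX_i$ and $X_{i_1},\dots,X_{i_t}$. The entropy of $X_1$ is at most $h_*=1+\log(1+A/\epsilon)=o(m)$. With $t_*=\lceil\sqrt{mh_*}\rceil=o(m)$, the chain rule gives
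$$\sum_{t<t_*}I(X_{i_{t+1}};X_{i_m}\mid\mathcal F_t)\le h_*.$$
Choose $t<t_*$ whose term is at most $h_*/t_*=o(1)$, and set $\mathcal F=\mathcal F_t$.

Let $D_{ij}$ be the total variation distance between the conditional law of $(X_i,X_j)$ given $\mathcal F$ and the product of its marginals. Since $(i_{t+1},i_m)$ is a uniform pair of distinct unrevealed cells, Pinsker's inequality gives
$$m^{-2}\sum_{i,j}ED_{ij}\to0.\tag{S3}$$
The prior mass of a table depends only on its total. Privacy therefore implies the following *ratio property*: moving a record between two unrevealed cells changes the conditional mass of a table by a factor in $[e^{-\epsilon},e^\epsilon]$.

*Step 2: the posterior variance.* Take $B$ from Lemma 1 with $\eta/4$ in place of $\eta$. Choose $A\ge64$ with $2(2B+1)/A\le\eta/4$. By Markov's inequality, the fraction of cells with $E(X_i\mid\mathcal F)<B/\epsilon$ is at most
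$$2E\big(m^{-1}\#\{i:X_i<2B/\epsilon\}\mid\mathcal F\big)\le\eta/4+o_P(1).$$
Here we used the law of large numbers in $L^1$ and $P(X_i=x)\le\epsilon/A$.

Together with (S3) and the ratio property, this shows that, with probability tending to one, Lemma 1 applies to the conditional laws of at least a fraction $1-3\eta/4$ of all pairs. Averaging over pairs gives $\sigma^2/m\ge(1-3\eta/4)(1-\eta/4)v$. Hence $P(\mathcal E)\to1$.

*Step 3: low frequencies.* We use the two-copy argument for random projections (Diaconis and Freedman, 1984). Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F$, also independent of $G$. Put $\xi_i=\epsilon\{X_i-E(X_i\mid\mathcal F)\}$, and define $\xi_i'$ in the same way. These variables have bounded moments of each order, and $\sum_i\xi_i=\sum_i\xi_i'=0$.

By (S3) and Cauchy–Schwarz, the averages over $(i,j)$ of $E|\operatorname{Cov}(\xi_i^2,\xi_j^2\mid\mathcal F)|$ and $E\{\operatorname{Cov}(\xi_i,\xi_j\mid\mathcal F)^2\}$ tend to zero. Consequently
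$$m^{-1}\sum_i\xi_i^2=\sigma^2/s^2+o_P(1),\qquad m^{-1}\sum_i\xi_i\xi_i'=o_P(1).$$

Fix $u\in\mathbb R^d$ and put $u_r=0$, so that $Q(u)=\operatorname{Var}(u_{G_1})$. For any vector $y$ with zero sum, centering $u_{G_i}$ and expanding each factor gives
$$\Big|E_G\,e^{\mathrm i\sum_iy_iu_{G_i}/\sqrt m}-e^{-Q(u)\sum_iy_i^2/(2m)}\Big|\le C_u\sum_i\Big(\frac{|y_i|^3}{m^{3/2}}+\frac{y_i^4}{m^2}\Big).$$
Write $\chi_0=e^{-\mathrm iu\cdot\hat T/s}\chi(u/s)$ and $g_0=e^{-\sigma^2Q(u)/(2s^2)}$. Taking $y=\xi$ and $y=\xi-\xi'$ shows that $E(g_0\chi_0)$ and $E|\chi_0|^2$ both equal $Eg_0^2+o(1)$. Thus $E|\chi_0-g_0|^2\to0$. By bounded convergence, the region $|\omega|\le D/s$ contributes $o(s^{-d})$ to (S2), for each fixed $D$.

*Step 4: high frequencies.* Put $\omega_r=0$, $\theta=\max_g|\omega_g|\le\pi$ and $\psi(y)=\sum_{g\le r}w_ge^{\mathrm i\omega_gy}$. Then
$$E|\chi(\omega)|^2=E\prod_i\psi(X_i-X_i'),\qquad|\psi(y)|\le1-\kappa^2(1-\cos\theta y).$$

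Pair up the unrevealed cells in their given order, and call a pair large if its total is at least $1/\epsilon$. For large $m$, having fewer than $m/8$ large pairs forces $m/2$ cells to have counts below $1/\epsilon$. This has probability at most $2^m(2/A)^{m/2}\le e^{-m}$.

Condition on $\mathcal F$, $X'$, all pair totals, and all counts outside one large pair. By the ratio property, the first count $X_i$ of that pair has consecutive mass ratios in $[e^{-\epsilon},e^\epsilon]$. Its range has at least $l=\lceil1/\epsilon\rceil+1$ points. Split the range into intervals with lengths $l'\in[l,2l)$. On each interval the mass varies by a factor of at most $e^6$, and the uniform average of $1-\cos\theta(X_i-X_i')$ is at least
$$1-\Big|\frac{\sin(l'\theta/2)}{l'\sin(\theta/2)}\Big|\ge c\min(1,\theta^2/\epsilon^2).$$
So the conditional mean of $|\psi(X_i-X_i')|$ is at most $1-c\min(1,\theta^2/\epsilon^2)$. Applying this to the large pairs one at a time yields
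$$E|\chi(\omega)|\le e^{-cs^2|\omega|^2}+2e^{-cm}.$$
Also $|\tilde\chi(\omega)|\le e^{-cs^2|\omega|^2}$, and $e^{-cm}=o(s^{-d})$. Integrating over $|\omega|>D/s$ and letting $D\to\infty$ completes the proof. ∎

Fourier inversion turns (S2) into the local limit statement
$$E\sup_{t\in\mathbb Z^d}\big|P(T=t\mid\mathcal F,G)-1_{\mathcal E}\,\phi_{\sigma^2}(t-\hat T)\big|=o(s^{-d}).\tag{S4}$$

#### S1.3 Proof of Theorem 1

Fix $\eta\in(0,1/4)$ and take $A$ from Lemma 2. All $o(1)$ terms below are uniform in $\mathcal M$, $\rho$ and $L$.

*Step 1: a random merging.* Call the first $m$ cells active, and assign them to groups by the labels $G_i$. Put cell $m+g$ in group $g$ and call it the reserve cell of that group. With probability tending to one, the remaining cells can be assigned so that the group sizes are exactly $k_g$. Otherwise use any merging with these sizes. Call the result $\Pi(G)$.

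An independent uniform permutation of the cells turns $\Pi(G)$ into a uniform merging, and permuting the input of $\mathcal M$ preserves privacy. It therefore suffices to prove the uniform bound for $\Pi(G)$. Let $\mathcal A=\{R(\mathcal M,\Pi(G))<R_{\rm Geo}\}$, an event determined by $G$.

*Step 2: a prior on the nuisance parameter.* Draw $p\sim\rho$ and independent exponential variables $\lambda_1,\dots,\lambda_m$ with mean $A/\epsilon$. Give active cell $i$ probability $\lambda_i/n$. Give the reserve cell of group $g$ the rest of $p_g$, and give all other cells probability zero. Outside an event of probability $o(1)$, the active share $\tau_g$ of each group is at most
$$\tau=\frac{2mA}{n\epsilon\kappa}\to0,$$
so this defines a valid $q$ with $\Pi(G)q=p$.

Given $\mu\sim\text{Multinomial}(n,p)$, the number of active records in group $g$ is $\text{Binomial}(\mu_g,\tau_g)$. This law is within total variation $\tau_g$ of $\text{Poisson}(\mu_g\tau_g)$ (Barbour and Hall, 1984). The latter is within $\sqrt\tau\,|\sqrt{\mu_g}-\sqrt{np_g}|$ of $\text{Poisson}(np_g\tau_g)$, and this bound has mean at most $\sqrt\tau$.

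At a cost of $o(1)$ in total variation, we may thus take the active counts to be independent $\text{Poisson}(\lambda_i)$ variables. After the $\lambda_i$ are integrated out, they are i.i.d. geometric with mean $A/\epsilon$, independent of $(p,\mu,G)$.

Identify $\mu$ with its first $d$ coordinates. The first $d$ reserve counts are $\zeta=\mu-T$, and the last is fixed by the total $n$. For $\zeta\in\mathbb Z^d$, let $\mathcal M_\zeta$ complete the active counts to a table in this way and apply $\mathcal M$. If a reserve count is negative, it returns a dummy symbol. Moving a record between active cells leaves all reserve counts unchanged, so $\mathcal M_\zeta$ is $\epsilon$-DP. Write $E_\zeta$ for expectation in its auxiliary model, and put
$$\ell(u,a)=\sum_p\rho(p)P_p(\mu=u)L(p,u,a),\qquad0\le\ell(u,a)\le P(\mu=u).$$
Let $\hat a=\hat a(G,Z)$ use a nearly optimal rule for each merging, with its randomization included in $Z$. Substituting $u=\zeta+T$ gives
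$$E\{1_{\mathcal A}R(\mathcal M,\Pi(G))\}\ge\sum_{\zeta,t}E_\zeta\{1_{\mathcal A}P_\zeta(T=t\mid\mathcal F,G)\,\ell(\zeta+t,\hat a)\}-o(1).\tag{S5}$$

*Step 3: comparison with a normal experiment.* Let $b=(1-2\eta)mv$ and
$$\mathcal B(z)=\min_a\sum_u\phi_b(u-z)\ell(u,a).$$
Then $R_b=\int\mathcal B$ is the Bayes risk from observing $\mu+\mathrm N(0,b\Sigma(w))$.

Let $\mathcal W$ be the cube with center $ET$ and side $Ds$, where $D$ is a large constant. Define
$$k(t)=1_{\mathcal E}\int_{\mathcal W}\phi_b(t-y)\phi_{\sigma^2-b}(y-\hat T)\,dy,\qquad h_\zeta(y)=E_\zeta\{1_{\mathcal A}1_{\mathcal E}\,\phi_{\sigma^2-b}(y-\hat T)\}.$$
Clearly $k(t)\le1_{\mathcal E}\phi_{\sigma^2}(t-\hat T)$. Since $\sigma^2-b\ge\eta mv$ on $\mathcal E$, we also have $k(t)\le\bar k(t)=Cs^{-d}\int_{\mathcal W}\phi_b(t-y)\,dy$. By (S4),
$$\sup_\zeta E_\zeta\{k(t)-P_\zeta(T=t\mid\mathcal F,G)\}_+\le\min\{o(s^{-d}),\bar k(t)\}.$$
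The sum of the right side over $t$ is $o(1)$, because $\bar k$ has Gaussian tails on the scale $s$. Since $\sum_\zeta P(\mu=\zeta+t)=1$, replacing the conditional probability in (S5) by $k(t)$ costs $o(1)$. Hence
$$E\{1_{\mathcal A}R(\mathcal M,\Pi(G))\}\ge\int\mathcal B(z)\sum_{\zeta:\,z-\zeta\in\mathcal W}h_\zeta(z-\zeta)\,dz-o(1).\tag{S6}$$

The Fourier transform of $h_\zeta$ is $e^{bQ/2}E_\zeta(1_{\mathcal A}\tilde\chi)$, and its modulus is at most $e^{-\eta mvQ/2}$. Moreover, $E_\zeta\{1_{\mathcal A}\chi(\omega)\}=E(1_{\mathcal A}e^{\mathrm i\omega\cdot T})$ does not depend on $\zeta$. Using (S2) at frequencies of order $1/s$ and the Gaussian bound beyond them, we obtain
$$\sup_{\zeta,y}|h_\zeta(y)-h_0(y)|=o(s^{-d}).$$

The function $h_0$ is $O(s^{-d})$ and has Lipschitz constant $O(s^{-d-1})$. The sum in (S6) is therefore $\int_{\mathcal W}h_0+o(1)$, uniformly in $z$. Both $E_0|\hat T-ET|^2$ and $E_0\sigma^2$ are $O(s^2)$. For large $D$, Chebyshev's inequality gives $\int_{\mathcal W}h_0\ge P(\mathcal A)-\eta-o(1)$. Thus
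$$E\{1_{\mathcal A}R(\mathcal M,\Pi(G))\}\ge P(\mathcal A)R_b-\eta-o(1).\tag{S7}$$

*Step 4: the geometric release.* Add independent uniform variables on $[-1/2,1/2]$ to the entries of $\Pi X^*$. The noise in group $g$ then has a symmetric unimodal density and satisfies Lyapunov's central limit theorem. For such densities, weak convergence implies almost everywhere convergence. By Scheffé's lemma, the noise is within total variation $o(1)$ of $\mathrm N(0,k_gv)$.

The linear map defining $\tilde Y$ then produces $\mu+\mathrm N(0,Kv\Sigma(w))$, up to $o(1)$. Since $b/(Kv)\to1-2\eta$, we get $R_{\rm Geo}\le R_b+C_r\eta+o(1)$, with $C_r$ depending only on $r$. Together with (S7),
$$E\{R_{\rm Geo}-R(\mathcal M,\Pi(G))\}_+\le(C_r+1)\eta+o(1).$$
Letting $\eta\to0$ proves the theorem. ∎

#### S1.4 Proof of Corollary 1

The uniform variables in Step 4 can be removed by rounding. Under the normal noise in that step, the grand total is ancillary and independent of $\tilde Y$. Also, the alternatives satisfy $\Pi q\to p$, and $Kv\to\infty$. The multinomial local limit theorem therefore shows that observing $\Pi X^*$ is asymptotically equivalent to observing $\mathrm N(h,I_d)$, where $h=nV^{-1/2}(\Pi q-p)$. The statistic $T^*$ corresponds to the squared norm of this observation, which proves (a).

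In the normal model, the Chi-square test is the Neyman–Pearson test of $h=0$ against the uniform mixture on $|h|=\Delta$. It is thus Bayes under 0–1 loss for some null weight $\rho_0\in(0,1)$, with risk $\rho_0\gamma+(1-\rho_0)(1-\beta^*)$. Approximate the uniform mixture closely by a finite one. For large $K$, a test as in (b) would give $R(\mathcal M,\Pi)\le R_{\rm Geo}-(1-\rho_0)\eta/2$. Theorem 1, with $\kappa$ reduced below $\min_gp_g$, and Markov's inequality prove (b). ∎

### S2 Proof of Theorem 2

#### S2.1 The upper bound

The bound increases with $r$, so assume that $\Pi$ has exactly $r$ groups. Since $\alpha_r\le1$, it suffices to show that Algorithm 1 succeeds at every $\alpha\le1$ with $\alpha^2\ge C_2\sqrt r/N$, for a large constant $C_2$.

We use the inner product of Algorithm 1. The definitions give $\sum_gb_g=1$ and
$$\frac{p_g}{b_g}\le3,\quad\frac1{b_g}\le3r,\quad\frac{k_g}{b_g}\le3K,\quad\sum_jn_ja_j^2\le\frac1N,\quad K\sum_ja_j^2v_j\le\frac8N.$$

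Index all records by $l$. If record $l$ belongs to table $j$ and group $g$, put $a_l=a_j$ and $u_l=e_g-p$. Then $\sum_la_l=1$. Let $W_j=Y_j-\Pi X^{(j)}$ and $W=\sum_ja_jW_j$. Expanding the statistic gives
$$T_M^*=\sum_{l\ne l'}a_la_{l'}\langle u_l,u_{l'}\rangle+2\Big\langle\sum_la_lu_l,W\Big\rangle+\big(\|W\|^2-E\|W\|^2\big)-\sum_{j,g}a_j^2W_{jg}\|e_g-p\|^2.$$
With $D=\|\Pi q-p\|$, its mean is $(1-\sum_la_l^2)D^2\ge D^2/2$, because $N\ge C_2$.

The covariance operator $\Gamma$ of $u_l$ satisfies
$$\|\Gamma\|_F^2\le\sum_g\{(\Pi q)_g/b_g\}^2\le18r+6rD^2.$$
Put $B=\sqrt r(1+D)/N$. We bound the variances of the four terms in order.

1. The Hoeffding decomposition gives the bound $2\|\Gamma\|_F^2/N^2+4\|\Gamma\|_FD^2/N\le C(B^2+BD^2)$.
2. The coordinates of $W$ are independent and centered, with $EW_g^2/b_g\le24/N$. Since $\operatorname{tr}\Gamma\le\sqrt r\|\Gamma\|_F$, the variance is at most $96(D^2+\operatorname{tr}\Gamma/N)/N\le C(B^2+BD^2)$.
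3. Since $EW_g^4\le7(EW_g^2)^2$, the variance is at most $Cr/N^2$.
4. Since $\|e_g-p\|^2\le8/b_g$ and $r\le Kv_j$, the variance is at most $CKr^2\sum_ja_j^4v_j\le Cr\sum_j(Ka_j^2v_j)^2\le Cr/N^2$.

Therefore $\operatorname{Var}T_M^*\le C(B^2+BD^2)$. Under the null $D=0$, and Chebyshev's inequality bounds the size by $1/3$ for large $C_1$.

Under the alternative, Cauchy–Schwarz gives $D\ge2\alpha$, so $B/D^2\le1/C_2$. For large $C_2$, the mean exceeds the threshold by at least $D^2/4$. Chebyshev's inequality then gives power at least $2/3$. ∎

#### S2.2 The information in a joint release

Put $m=K-1$ and let $0<\beta\le1/2$. For $x\in\{\pm1\}^m$, define $q^x$ by $q_i^x=(1+\beta x_i)/(2m)$ for $i\le m$. Cell $K$ receives the remaining probability, which is at least $1/4$. Let $P_x$ be the law of $Z$ under $q^x$.

**Lemma 3.** *Suppose $\sum_jn_j\delta_j\le1$. If $x,x'$ differ in one coordinate, then $H^2(P_x,P_{x'})\le(32\beta^2N+24\beta)/m$. If $x$ is uniform, then $I(x;Z)\le64\beta^2N+48\beta$.*

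*Proof.* For $S\subset[J]$, let $P^S$ be the law of $Z$ when the curators in $S$ sample from $q^{x'}$ and the others from $q^x$. We first recall an argument of Jayram (2009), used in distributed estimation by Braverman et al. (2016), which gives
$$H^2(P_x,P_{x'})\le4\sum_jH^2(P^\emptyset,P^{\{j\}}).\tag{S8}$$
For disjoint $S,S'$, the product form of the density gives $H(P^S,P^{S'})=H(P^\emptyset,P^{S\cup S'})$. Any $t$ vectors in a Hilbert space satisfy $\sum_{a<b}|y_a-y_b|^2\le t\sum_a|y_a|^2$. Averaging over pairings shows that, for even $t$, any $t$ disjoint sets can be united in pairs while multiplying $\sum_SH^2(P^\emptyset,P^S)$ by at most $t/(t-1)$. Start from the singletons, padded with empty sets to a power of two. Since $\prod_{l\ge1}2^l/(2^l-1)<4$, (S8) follows.

We bound each summand in two ways. A direct calculation gives $H^2(q^x,q^{x'})\le\beta^2/m$. By data processing, the $j$th summand is at most $n_j\beta^2/m$.

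The second bound is in the style of Karwa and Vadhan (2018). Let $\tau=\beta/m=\mathrm{TV}(q^x,q^{x'})$. Fix an event, and let $F(a)$ be its probability given that one specified record of curator $j$ equals $a$. Privacy gives $\max F-\min F\le2\epsilon_j\min F+\delta_j$. Changing the law of this record therefore increases the probability $P$ of the event by at most $\tau(2\epsilon_jP+\delta_j)$. Changing all $n_j$ records gives
$$P^{\{j\}}(E)\le e^\theta\{P^\emptyset(E)+n_j\tau\delta_j\},\qquad\theta=2n_j\epsilon_j\tau,$$
and the same holds with the two laws exchanged.

For densities $f\ge g$ at a point,
$$(\sqrt f-\sqrt g)^2\le2(f-e^\theta g)_++2(e^{\theta/2}-1)^2g.$$
For $\theta\le1$, integrating this and its counterpart gives $H^2(P^\emptyset,P^{\{j\}})\le\theta^2+6n_j\tau\delta_j$. For $\theta>1$ the same bound is trivial.

Since $m\ge K/2$, the $j$th summand is at most $(8\beta^2N_j+6\beta n_j\delta_j)/m$. This proves the first assertion.

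For uniform $x$, independence of the coordinates gives $I(x;Z)\le\sum_iI(x_i;Z\mid x_{-i})$. A fair choice between densities $f$ and $g$ carries information at most $\frac12\int(f-g)^2/(f+g)\le2H^2$. The second assertion follows. ∎

#### S2.3 Hiding the groups

The next lemma uses hypercontractivity, following an idea from the hidden matching bound of Gavinsky et al. (2007). We need Bonami's (1970) inequality in the following form. If $(x_i,x_i')$ are independent pairs of uniform signs with correlation $\varrho$, then $Ef(x)f(x')\le\|f\|_{1+|\varrho|}^2$ for every real function $f$.

**Lemma 4.** *There is a universal $c_0>0$ with the following property. Let the labels $\Lambda=(g_i,t_i)_{i\le m}$ be i.i.d. uniform on $[R]\times\{\pm1\}$. Let $s$ be independent and uniform on $\{\pm1\}^R$, and put $x_i=t_is_{g_i}$. If $Z$ is generated from $x$ alone and $I(x;Z)\le c_0\sqrt R$, then*
$$\mathrm{TV}(P_{\Lambda,Z},P_\Lambda\otimes P_Z)\le1/10.$$

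*Proof.* The vector $x$ is uniform. Let $f_z$ be its posterior density with respect to the uniform law. The posterior density of $\Lambda$ with respect to its prior is then $E_sf_z(x(s,\Lambda))$.

Fix $\theta>0$ and put $M=\theta\sqrt R$. Define $\tilde f_z=f_z1\{f_z\le e^M\}$ and $\tilde F_z(\Lambda)=E_s\tilde f_z(x(s,\Lambda))$.

Let $s'$ be an independent copy of $s$. Given $s,s'$, the pairs $(t_is_{g_i},t_is'_{g_i})$ are independent pairs of uniform signs with correlation $\varrho=s\cdot s'/R$. Bonami's inequality, with $E\tilde f_z\le1$ and $\tilde f_z\le e^M$, gives
$$E_\Lambda\tilde F_z^2\le E_{s,s'}\|\tilde f_z\|^2_{1+|\varrho|}\le Ee^{2M|\varrho|}.$$
The total variation distance is at most $E_ZE_\Lambda(1-\tilde F_Z)_+$. By Cauchy–Schwarz, its square is at most
$$\big(Ee^{2\theta\sqrt R|\varrho|}-1\big)+2P\{f_Z(x)>e^M\}.$$
The variable $\sqrt R\varrho$ is sub-Gaussian with variance proxy one. We can therefore fix a universal $\theta$ that makes the first term at most $1/200$.

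For the second term, let $\psi(u)=u-1+e^{-u}\ge0$. Under the joint law $E\{1/f_Z(x)\}\le1$, so $E\psi(\log f_Z(x))\le I(x;Z)$. Convexity gives $\psi(M)\ge\sqrt R\,\psi(\theta)$. By Markov's inequality, the second term is at most $2c_0/\psi(\theta)$. This is at most $1/200$ for small $c_0$. ∎

#### S2.4 The lower bound

Take $\beta=c_1\min(1,r^{1/4}N^{-1/2})$, where $c_1$ is a small universal constant.

Suppose first that $m<6400$. Then $r$ is bounded, and Lemma 3 gives $\mathrm{TV}(P_x,P_{x'})<1/3$ when $x,x'$ differ only in the first coordinate. The merging that separates cell 1 from the rest shows that $\alpha_r(Z)\ge\beta/6400$.

Now let $m\ge6400$, and put
$$h=\min(r-1,\lfloor m/6400\rfloor),\qquad R=2h,\qquad k=\lfloor m/(16h)\rfloor.$$
Generate $\Lambda,s,x$ as in Lemma 4, and draw $Z\sim P_x$. Since $R\ge cr$, Lemma 3 gives $I(x;Z)\le112c_1\sqrt r\le c_0\sqrt R$. So Lemma 4 applies.

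Call $g\in[R]$ full if each of the labels $(g,+1)$ and $(g,-1)$ occurs at least $2k$ times. Each label has expected frequency $m/(4h)\ge\max(1600,4k)$. By Chebyshev's inequality, a given $g$ fails to be full with probability at most $1/200$. By Markov's inequality, at least $h$ indices are full with probability at least $0.99$.

On this event, use the first $h$ full indices to build two mergings, choosing cells uniformly among those with the required label.

- In $\Pi_0$, each such $g$ supplies a group of $k$ cells labeled $(g,+1)$ and $k$ cells labeled $(g,-1)$.
- In $\Pi_1$, each such $g$ supplies a group of $2k$ cells labeled $(g,+1)$.

In both mergings, all other cells form one last group. Off the event, choose the $h$ groups of size $2k$ uniformly from $[m]$. By symmetry under permutations of $[m]$, $\Pi_0$ and $\Pi_1$ have the same distribution.

Let $p=(k/m,\dots,k/m,1-hk/m)$. On the event above, the perturbations cancel within each small group of $\Pi_0$, so $\Pi_0q^x=p$ exactly. The small groups of $\Pi_1$ have probabilities $k(1+\beta s_g)/m$, so
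$$\mathrm{TV}(\Pi_1q^x,p)\ge\frac{hk\beta}{2m}\ge\frac\beta{64}.$$

Suppose that tests $\varphi_\Pi$ succeed for all these mergings at a separation below $\beta/64$. Then
$$E\varphi_{\Pi_1}(Z)-E\varphi_{\Pi_0}(Z)\ge1/3-0.02.$$
If $Z$ were independent of $\Lambda$, the two expectations would be equal. Lemma 4 therefore bounds their difference by $0.2$, a contradiction. Hence $\alpha_r(Z)\ge\beta/64$. ∎

### S3 Proof of Theorem 3

Put $\beta=5\alpha$. We may assume $\beta n\epsilon\le K$, since otherwise the conclusion already holds.

We perturb pairs as in Paninski (2008), but only those in $S$. Give each such pair probabilities $(1+\beta)/K$ and $(1-\beta)/K$, in independent random order, and give every other cell probability $1/K$. Let $P_S$ be the resulting mixture law of $Z$.

For either version of $\Pi_S$, every component of $P_S$ satisfies the null. Every component of $P_{S^c}$ is at merged distance $\beta|S^c|/K$ from the null. This exceeds $\alpha$ for at least half of all sets $S$, and for these $\mathrm{TV}(P_S,P_{S^c})\ge1/3$.

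Enflo's (1969) inequality states that a function $f$ from subsets to a Hilbert space satisfies $E|f(S)-f(S^c)|^2\le\sum_iE|f(S)-f(S\triangle\{i\})|^2$ for uniform $S$. Applied to square-root densities, it gives
$$\frac1{36}\le\sum_{i=1}^{K/2}EH^2(P_S,P_{S\triangle\{i\}}).\tag{S9}$$

Fix $i$, an event, and the probabilities of all cells outside pair $i$. Let $F(t)$ be the probability of the event when pair $i$ has probabilities $(1+t)/K$ and $(1-t)/K$.

Differentiating the product law of the records shows that $F'(t)$ is $n/K$ times a difference of conditional probabilities in one record. Likewise, $F''(t)$ is $n(n-1)/K^2$ times a second difference in two records. By privacy, each first difference involved is at most $C\epsilon F(t)$ in absolute value. Hence
$$|F'(t)|\le C\frac{n\epsilon}KF(t),\qquad|F''(t)|\le C\frac{n^2\epsilon}{K^2}F(t).$$
The first bound gives $F(t)\le CF(0)$ for $|t|\le\beta$. The second then gives
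$$\Big|\frac{F(\beta)+F(-\beta)}2-F(0)\Big|\le\frac{C\beta^2n^2\epsilon}{K^2}F(0).$$

This inequality survives averaging over the other pairs and holds for every event. So, for $i\notin S$, the likelihood ratio of $P_{S\cup\{i\}}$ to $P_S$ is within $C\beta^2n^2\epsilon/K^2$ of one. Each term of (S9) is therefore at most $C\beta^4n^4\epsilon^2/K^4$. It follows that $\beta^4n^4\epsilon^2\ge cK^3$, as claimed. ∎
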